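\documentclass[onecolumn,conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Jl}{J_{\mathrm{lin}}}
\newcommand{\X}{\mathcal{X}}

\begin{document}
\title{Signaling Games with Channel Combining and No Feedback:\\
A Square Law for Linear Equilibria at Bounded SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stationary scalar Gauss--Markov source with coefficient $0<|\beta|<1$ is sent in real time to a decoder that mixes the encoder's noisy message with a noisy copy of the source, in a ratio of its choice. We study this multi-stage Stackelberg game, due to Sar{\i}ta\c{s}, Stavrou, Thobaben and Skoglund, with its feedback link removed, a hard power limit at each stage, and costs summed over the horizon. Let $S$ and $G$ be the signal-to-noise ratios (SNRs) of the encoder's channel and of the side channel. On every bounded range of $S+G$ there are constants $0<c<C$, independent of the horizon, with the following property. If $G\ge CS^2$, an equilibrium exists and every equilibrium is linear, although all measurable causal encoders are allowed. If $G\le cS^2$ and there are at least two stages, no linear encoder is optimal. Thus linear encoding is never optimal without the side channel, while at low SNR a side channel far weaker than the main one makes it exactly optimal. Both regions are described by explicit inequalities.
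\end{abstract}

\section{Introduction}

Linear strategies are the natural choice for sending a Gaussian process over a Gaussian channel. For a source with memory, the known proofs of their optimality rely on feedback, which lets the encoder subtract what the decoder already knows. Without feedback, successive inputs repeat information, and the capacity bound used in these proofs is no longer attained.

In the signaling game of \cite{SSTS}, the decoder has two noisy inputs, one from the encoder and one directly from the source, and it observes only a convex combination of them. The multi-stage analysis in \cite{SSTS} assumes that this combination is fed back to the encoder. We ask whether \emph{channel combining can take the place of feedback} in making linear strategies optimal, and how strong the side channel must be for that. Two observations lead to the answer.
\begin{itemize}
\item The part of the message that is proportional to the current source sample adds coherently to the side channel. Every other part, and in particular every nonlinear part, costs $1+G/S$ times as much power.
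\item At low SNR, a unit of received power spent on nonlinear coding is worth at most $1+O(S+G)$ times a unit spent linearly, however long the horizon is.
\end{itemize}
The two effects balance when $G$ is of order $S^2$.

\subsection{Motivational Example}

A battery-powered beacon reports a slowly varying quantity to a receiver that also has a poor sensor of its own. The receiver has one analog front end, so it adds the two signals before sampling. The beacon cannot listen. Its designer must decide whether a linear filter is enough. By our results, the answer can depend on the receiver's sensor even when that sensor contributes almost nothing to the accuracy of the estimate.

\subsection{Related Literature}

Quadratic signaling with a biased sender goes back to \cite{CS}. For one Gaussian sample and one channel use, linear encoding is optimal \cite{Goblick}. With noiseless feedback, this extends to scalar Gauss--Markov sources \cite{BB} and to multi-stage Stackelberg games \cite{SYG}. The closest work is \cite{SSTS}, which introduces the combining ratio, proves linearity in the single-stage game, and studies myopic multi-stage play with feedback.

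Without feedback, encoders and decoders are optimized within the linear class in \cite{JRBG}. The preprint \cite{Gattami} asserts that a linear scheme is optimal among all schemes when there is no side channel. Our results contradict that assertion (Remark~\ref{rem:gattami}). If the decoder observes its side information separately, nonlinear maps are known to improve on linear ones \cite{AVRR,LK}, although linearity returns for special parameters in a strategic version of the problem \cite{ALB}.

For a fixed ratio, the combined channel has the source as an additive state. Splitting the input into a part aligned with the state and a remainder is the idea behind Gaussian state amplification \cite{SCCK}. Coherent addition also makes uncoded transmission optimal below an SNR threshold on the Gaussian multiple-access channel \cite{LT}. Both results concern memoryless sources. Our nonlinear encoder borrows rare large pulses from flash signaling \cite{Verdu} and the use of the decoder's other observations from \cite{WZ}.

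\subsection{Contributions}

For the game without feedback and with per-stage power limits, we obtain the following.
\begin{itemize}
\item[(i)] The game is reduced exactly to a single channel with an ellipsoidal power constraint (Theorem~\ref{thm:reduction}).
\item[(ii)] The benefit of the nonlinear part of any causal encoder is bounded by its power, with constants that do not grow with the horizon (Proposition~\ref{prop:gain}). This gives an explicit condition under which all equilibria are linear (Theorem~\ref{thm:linear}).
\item[(iii)] Conditions that an optimal linear encoder must satisfy at every stage are derived (Theorem~\ref{thm:necessary}), and they are shown to fail for a weak side channel (Theorem~\ref{thm:nonlinear}).
\item[(iv)] For $0<|\beta|<1$, at least two stages and bounded SNRs, the transition is located at $G\asymp S^2$ (Theorem~\ref{thm:square}).
\end{itemize}

Section~II sets up the game and Section~III reduces it. Sections~IV and~V treat the two sides of the transition, and Section~VI concludes. The longer proofs are in the appendices.

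\noindent\textbf{Notations:} We write $x^t=(x_0,\dots,x_t)$, $\ip{f}{g}=\E[fg]$ and $\|f\|^2=\E[f^2]$. The linear span of $x_0,\dots,x_t$ is $\X_t$.

\section{System Model and Problem Formulation}

\subsection{System Model}

The source $x_0,\dots,x_n$ is centered and Gaussian, with $\E[x_jx_t]=\beta^{|t-j|}$ and $|\beta|<1$. Unit variance is only a normalization. At stage $t$ the encoder sends $m_t=\gamma^e_t(x^t)$, where $\gamma_t^e$ is measurable and $\E[m_t^2]\le P$, with $P>0$. The decoder selects deterministic ratios $\alpha_0,\dots,\alpha_n\in[0,1]$, observes
\[
r_t=\alpha_t(m_t+v_t)+(1-\alpha_t)(x_t+w_t),
\]
and outputs $\hat x_t=\gamma_t^d(r^t)$. The noises $v_t\sim\mathcal N(0,\sigma_v^2)$ and $w_t\sim\mathcal N(0,\sigma_w^2)$ are mutually independent and independent of the source. Put
\[
S=P/\sigma_v^2,\qquad G=1/\sigma_w^2,\qquad \Gamma=S+G,\qquad \kappa=\Gamma/S .
\]
The value $G=0$ stands for the model without a side channel, in which $\alpha_t=1$.

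Dividing $r_t$ by the standard deviation of its noise, we write from now on
\begin{equation}\label{eq:channel}
r_t=u_t+\zeta_t,\qquad u_t=p_t\,m_t/\sigma_v+q_t\sqrt G\,x_t .
\end{equation}
The $\zeta_t$ are independent standard Gaussians, and $(p_t,q_t)$ is the unit vector proportional to $(\alpha_t\sigma_v,(1-\alpha_t)\sigma_w)$. For $G>0$, choosing $\alpha_t$ is the same as choosing a unit vector with nonnegative entries. For $G=0$ we take $(p_t,q_t)=(1,0)$.

\subsection{Preliminaries}

An \emph{input} is a sequence $u=(u_0,\dots,u_n)$ in which $u_t$ is a square-integrable function of $x^t$. Its total error is
\[
J(u)=\sum_{t=0}^n\big\|x_t-\E[x_t|r^t]\big\|^2,\qquad r_t=u_t+\zeta_t .
\]
An input $h$ is \emph{linear} if $h_t\in\X_t$ for all $t$. For such an input, $\Pi_t$ is the orthogonal projection onto the span of $r_0,\dots,r_t$, with $\Pi_{-1}=0$, and
\[
e_t=(I-\Pi_t)x_t,\qquad A_t=\|(I-\Pi_{t-1})h_t\|^2,\qquad a_t=\ip{h_t}{x_t}.
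\]
We also use the constants
\[
\tau=\frac{1+|\beta|}{1-|\beta|},\quad
\epsilon_0=\frac{\Gamma}{1+\Gamma},\quad
\epsilon=\tau\epsilon_0,\quad
\rho=\max\Big\{1-\frac{3\epsilon}2,\,(1-\beta^2)^3\Big\},\quad
V_t=\sum_{k=t}^n\beta^{2(k-t)} .
\]
The weights $V_t$ are nonincreasing and lie in $[1,1/(1-\beta^2)]$.

\subsection{Problem Formulation}

The decoder's cost is $\sum_t\E[(x_t-\hat x_t)^2]$. The encoder's cost is $\sum_t\E[(x_t-\hat x_t-b_t)^2]$, with publicly known biases $b_t$. The encoder commits to its whole strategy, and the decoder then chooses its ratios and estimators.

The decoder uses conditional means, so the two costs differ by the constant $\sum_tb_t^2$, as in \cite{SYG,SSTS}. Accordingly, a \emph{Stackelberg equilibrium} is a pair $(\gamma^e,\alpha)$ that minimizes $J$, together with the conditional-mean estimators. Let $J^*$ be the infimum of $J$ over all pairs, and $\Jl$ the infimum over pairs with an affine encoder. Linear encoders may have arbitrary memory.

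\section{Reduction to a Single Channel}

Define the inner product
\[
[f,g]_t=\kappa\ip fg-(\kappa-1)\ip f{x_t}\ip g{x_t}.
\]
If $a=\ip f{x_t}$, then $[f,f]_t=a^2+\kappa\|f-ax_t\|^2\ge\|f\|^2$. Call an input \emph{feasible} if $[u_t,u_t]_t\le\Gamma$ for all $t$. The next result refines the bound $\|u_t\|^2\le\Gamma$ from the proof of \cite[Theorem~III.2]{SSTS}.

\begin{thm}\label{thm:reduction}
\begin{itemize}
\item[(i)] Every pair $(\gamma^e,\alpha)$ induces a feasible input through \eqref{eq:channel}.
\item[(ii)] Every input with $[u_t,u_t]_t=\Gamma$ and $\ip{u_t}{x_t}\ge0$ for all $t$ is induced by a pair with $q_t=\ip{u_t}{x_t}\sqrt G/\Gamma$. The encoder is linear if $u$ is.
\item[(iii)] $J^*$ is the infimum of $J$ over feasible inputs. $\Jl$ is the minimum over feasible linear inputs, and a linear encoder attains it.
\end{itemize}
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:reduction}.\end{IEEEproof}

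A feasible linear input with error $\Jl$ will be called a \emph{best linear input}.

\section{Optimality of Linear Strategies}

Decompose an input as $u_t=h_t+\xi_t$, where $h_t$ is the orthogonal projection of $u_t$ onto $\X_t$. Then
\begin{equation}\label{eq:split}
[u_t,u_t]_t=[h_t,h_t]_t+\kappa\|\xi_t\|^2 .
\end{equation}
We first bound what is lost by deleting $\xi$, and then what is gained by using the released power linearly.

\begin{proposition}\label{prop:gain}
Every feasible input satisfies
\[
J(u)\ge J(h)-(1+3\epsilon)\sum_{t=0}^nV_t\|\xi_t\|^2 .
\]
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:gain}.\end{IEEEproof}

\begin{proposition}\label{prop:power}
Let $h$ be feasible and linear, and fix $t$. There is a feasible linear input that differs from $h$ only at stage $t$ and has error at most
\[
J(h)-\frac{\rho V_t}{(1+\Gamma)^2}\big(\Gamma-[h_t,h_t]_t\big).
\]
\end{proposition}
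\begin{IEEEproof}See Appendix~\ref{app:power}.\end{IEEEproof}

\begin{thm}\label{thm:linear}
Suppose that
\begin{equation}\label{eq:condition}
\Delta\triangleq\Big(1+\frac GS\Big)\frac{\rho}{(1+\Gamma)^2}-(1+3\epsilon)>0 .
\end{equation}
Then, for every horizon, a Stackelberg equilibrium exists, and at every equilibrium the encoder and the decoder are almost surely linear. Moreover, every feasible input satisfies
\begin{equation}\label{eq:stability}
J(u)\ge \Jl+\Delta\sum_tV_t\|\xi_t\|^2+\frac{\rho}{(1+\Gamma)^2}\sum_tV_t\big(\Gamma-[u_t,u_t]_t\big).
\end{equation}
\end{thm}
\begin{IEEEproof}
Apply Proposition~\ref{prop:power} to $h$ at stages $0,\dots,n$ in turn. This gives
\[
\Jl\le J(h)-\frac{\rho}{(1+\Gamma)^2}\sum_tV_t\big(\Gamma-[h_t,h_t]_t\big).
\]
Together with \eqref{eq:split} and Proposition~\ref{prop:gain}, it proves \eqref{eq:stability}. By Theorem~\ref{thm:reduction}, $J^*=\Jl$ and this value is attained. At an equilibrium, \eqref{eq:stability} forces $\xi_t=0$ and $[u_t,u_t]_t=\Gamma$. The latter excludes $p_t=0$, which would give $[u_t,u_t]_t=G$. Hence $m_t\in\X_t$ by \eqref{eq:channel}, and the conditional means are linear by joint Gaussianity.
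\end{IEEEproof}

\begin{remark}
For every $|\beta|<1$ and $G>0$, condition \eqref{eq:condition} holds for all small $S$. It does not require $G\ge S$. For example, it holds at $\beta=1/2$, $S=10^{-3}$ and $G=2\cdot10^{-5}$, where the side channel is $17$ dB weaker than the encoder's channel.
\end{remark}

\begin{remark}
The proof also covers stage-dependent SNR limits $S_t\le S$, since lowering $S_t$ raises $\kappa$ and lowers $\Gamma$ at that stage. A stage with $S_t=0$ is already linear. Now consider the game without feedback in which the encoder pays the soft penalty $\sum_t\theta_t\E[m_t^2]$ of \cite{SSTS}. An equilibrium of that game minimizes $J$ when its own powers are imposed as limits. It is therefore linear if its stage SNRs are all at most some $S$ that satisfies \eqref{eq:condition}.
\end{remark}

\section{Suboptimality of Linear Strategies and the Square Law}

The next result shows that an optimal linear input cannot repeat too much of what was sent earlier. The side channel determines how much repetition is allowed.

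\begin{thm}\label{thm:necessary}
Let $h$ be a best linear input, and fix $t$. If no feasible change of stage $t$ alone lowers $J$, then
\begin{equation}\label{eq:necessary}
A_t\ge S\qquad\text{and}\qquad \sum_{j<t}[h_t,h_j]_t^2\le\frac GS\,a_t^2 .
\end{equation}
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:necessary}.\end{IEEEproof}

\begin{thm}\label{thm:nonlinear}
Let $0<|\beta|<1$.
\begin{itemize}
\item[(i)] If $n\ge1$ and
\[
G<\frac{\beta^2(1-\beta^2)^2}{3}\cdot\frac{S\,\Gamma}{1+\Gamma},
\]
then $J^*<\Jl$.
\item[(ii)] Let $\ell\ge1$ and $0\le\lambda<\sum_{i=1}^{\ell}\beta^{2i}$. There is $S_0=S_0(\beta,\lambda,\ell)>0$ such that, if $S<S_0$, $G=\lambda S^2$ and $n\ge\ell$, every best linear input can be strictly improved by changing any one stage $t\ge\ell$.
\end{itemize}
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:nonlinear}.\end{IEEEproof}

We can now state the main result.

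\begin{thm}\label{thm:square}
Fix $0<|\beta|<1$ and $0<\bar\Gamma<\infty$. There are constants $0<c<C$, depending only on $\beta$ and $\bar\Gamma$, such that the following holds for all $n\ge1$, $S>0$ and $G\ge0$ with $S+G\le\bar\Gamma$.
\begin{itemize}
\item[(i)] If $G\ge CS^2$, a Stackelberg equilibrium exists and every equilibrium is linear.
\item[(ii)] If $G\le cS^2$, no affine encoder belongs to a Stackelberg equilibrium.
\end{itemize}
\end{thm}
\begin{IEEEproof}
Condition \eqref{eq:condition} reads $1+G/S>\Psi(\Gamma)$, where $\Psi(\Gamma)=(1+\Gamma)^2(1+3\epsilon)/\rho$. This function is continuous, and
\begin{equation}\label{eq:expansion}
\Psi(\Gamma)=1+(2+9\tau/2)\Gamma+O(\Gamma^2)\qquad(\Gamma\to0).
\end{equation}
Hence $\Psi(\Gamma)\le1+M\Gamma$ on $[0,\bar\Gamma]$ for some $M$, and it suffices to have $G>MS(S+G)$. If $G\ge CS^2$, then $S\le\sqrt{\bar\Gamma/C}$ and
\[
MS(S+G)\le G\Big(M/C+M\sqrt{\bar\Gamma/C}\Big),
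\]
which is less than $G$ for large $C$. For (ii), use Theorem~\ref{thm:nonlinear}(i) with $c=\beta^2(1-\beta^2)^2/(4+4\bar\Gamma)$.
\end{IEEEproof}

\begin{remark}\label{rem:constants}
Let $G=\lambda S^2$ and $S\to0$. By \eqref{eq:expansion}, equilibria are linear for all horizons if $\lambda>2+9\tau/2$. By Theorem~\ref{thm:nonlinear}(ii), linear encoders are suboptimal for all long horizons if $\lambda<\beta^2/(1-\beta^2)$. As $|\beta|\to1$, both values grow like the correlation time $1/(1-|\beta|)$.
\end{remark}

\begin{remark}\label{rem:gattami}
At $G=0$, Theorem~\ref{thm:nonlinear}(i) shows that linear encoding is suboptimal at every SNR when $\beta\ne0$ and $n\ge1$. This is incompatible with \cite[Corollary~1]{Gattami}, whose prediction cost is an increasing affine function of our filtering cost. Step (39) of the proof there removes the past outputs from a conditioning that includes the present output. Without feedback the past and present outputs are correlated, so that step is not valid.
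\end{remark}

\section{Conclusion}

With per-stage power limits, channel combining can make linear strategies exactly optimal for a Gauss--Markov source even though there is no feedback. At bounded SNRs, the side channel needed for this has SNR of order $S^2$, uniformly in the horizon.

The constants in Remark~\ref{rem:constants} do not match, and our two regions leave a wide gap when $G$ is large. In the nonlinear region we prove only strict improvement at each finite horizon. We neither show that an equilibrium exists there nor that a gap persists in the long-run average cost. Ratios that adapt to past observations are also not covered.

\appendices

\section{Proof of Theorem~\ref{thm:reduction}}\label{app:reduction}

We omit the index $t$ and write $a=\ip ux$.

(i) Let $\mu=\ip{m/\sigma_v}{x}$. Then $a=p\mu+q\sqrt G$ and $\|u-ax\|^2\le p^2(S-\mu^2)$. The Cauchy--Schwarz inequality gives $a^2\le\Gamma(p^2\mu^2/S+q^2)$. Therefore $a^2+\kappa\|u-ax\|^2\le\Gamma(p^2+q^2)=\Gamma$.

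(ii) Let $q=a\sqrt G/\Gamma$, so that $q^2\le G/\Gamma<1$. Let $p=\sqrt{1-q^2}$ and $m=\sigma_v(u-q\sqrt Gx)/p$. Then
\[
\|u-q\sqrt Gx\|^2=\frac{a^2S^2}{\Gamma^2}+S\Big(1-\frac{a^2}\Gamma\Big)=S\Big(1-\frac{a^2G}{\Gamma^2}\Big)=Sp^2,
\]
so $\E[m^2]=P$.

(iii) Changing the sign of $u_t$ does not change $J$. Multiplying $u_t$ by a factor larger than one cannot increase $J$, because the decoder can reproduce the old observation in law by scaling and adding noise. Replacing $u_t=0$ by any other function cannot increase $J$ either. So every feasible input is dominated by one of the form in (ii), which can be taken linear if the original is. Removing the constant terms of an affine input preserves both $J$ and feasibility. Finally, $J$ is continuous on the compact set of feasible linear inputs. \qed

\section{Proof of Proposition~\ref{prop:gain}}\label{app:gain}

We use the following consequence of summation by parts. If the partial sums of one sequence are bounded by those of another, then the same inequality holds for the sums weighted by the nonincreasing sequence $V_t$.

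For a linear input with $\|h_j\|^2\le\Gamma$, the innovations
\[
\nu_j=\frac{(I-\Pi_{j-1})h_j+\zeta_j}{\sqrt{1+A_j}}
\]
are orthonormal. Since $A_j\le\Gamma$,
\begin{equation}\label{eq:innov}
\ip{\varphi}{\nu_j}^2\le\epsilon_0\|\varphi\|^2\qquad\text{whenever }\varphi\perp\zeta_j .
\end{equation}
Put $\chi_j=\ip{x_j}{\nu_j}$, so that $\chi_j^2\le\epsilon_0$. For $t\ge j$, the variable $x_t-\beta^{t-j}x_j$ is independent of $r^j$. Hence
\begin{equation}\label{eq:filter}
\Pi_tx_t=\sum_{j\le t}\beta^{t-j}\chi_j\nu_j .
\end{equation}

\begin{lemma}\label{lem:gauss}
Let $h$ be feasible and linear, let $f\in\X_k$, and put $\tilde f=(I-\Pi_k)f$. Then
\begin{equation}\label{eq:twosided}
-\epsilon V_k\|\tilde f\|^2\le\sum_{t\ge k}\ip{e_t}f^2-V_k\ip{e_k}{f}^2\le2\epsilon V_k\|\tilde f\|^2 .
\end{equation}
For all real numbers $z_{k+1},\dots,z_n$,
\begin{equation}\label{eq:joint}
\sum_{t\ge k}\Big\langle e_t,\,f+\sum_{j>k}z_j\zeta_j\Big\rangle^2\le(1+3\epsilon)\Big(V_k\|\tilde f\|^2+\sum_{j>k}V_jz_j^2\Big).
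\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\varphi$ be a linear combination of $x_0,\dots,x_k$ and the noises. For $t\ge k$, \eqref{eq:filter} gives
\[
\ip{e_t}\varphi=\beta^{t-k}\ip{e_k}\varphi-B_t(\varphi),\qquad
B_t(\varphi)=\sum_{j=k+1}^t\beta^{t-j}\chi_j\ip{\nu_j}\varphi .
\]
Note that $\sum_{t=j}^n|\beta|^{t-j}\le(1+|\beta|)V_j$. The Cauchy--Schwarz inequality therefore yields
\begin{equation}\label{eq:B}
\sum_{t\ge k}B_t(\varphi)^2\le\frac{\epsilon_0}{1-|\beta|}\sum_{j>k}\ip{\nu_j}\varphi^2\sum_{t=j}^n|\beta|^{t-j}\le\epsilon\sum_{j>k}V_j\ip{\nu_j}\varphi^2 .
\end{equation}

First take $\varphi=\tilde f$. Then $\ip{e_t}{\tilde f}=\ip{e_t}f$ for $t\ge k$. By Bessel's inequality, \eqref{eq:B} is at most $\epsilon V_k\|\tilde f\|^2$. Since $\tilde f\perp\zeta_j$ for $j>k$, \eqref{eq:innov} gives
\[
\Big|\sum_{t\ge k}\beta^{t-k}B_t(\tilde f)\Big|
=\Big|\sum_{j>k}\beta^{j-k}V_j\chi_j\ip{\nu_j}{\tilde f}\Big|
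\le\frac{\epsilon_0|\beta|}{1-|\beta|}V_k\|\tilde f\|\le\frac\epsilon2V_k\|\tilde f\| .
\]
Expanding the squares and using $|\ip{e_k}{\tilde f}|\le\|\tilde f\|$ proves \eqref{eq:twosided}. In particular, $\sum_{t\ge k}\ip{e_t}f^2\le(1+2\epsilon)V_k\|\tilde f\|^2$.

Next take $\varphi=\sum_{j>k}z_j\zeta_j$. Then $\ip{e_k}\varphi=0$. As $\nu_j\perp\zeta_i$ for $i>j$, Bessel's inequality gives $\sum_{k<j\le t}\ip{\nu_j}\varphi^2\le\sum_{k<j\le t}z_j^2$ for every $t$. By \eqref{eq:B} and summation by parts, $\sum_{t\ge k}\ip{e_t}\varphi^2\le\epsilon\sum_{j>k}V_jz_j^2$.

The triangle inequality and $(\sqrt{1+2\epsilon}\,X+\sqrt\epsilon\,Y)^2\le(1+3\epsilon)(X^2+Y^2)$ now prove \eqref{eq:joint}.
\end{IEEEproof}

We turn to the proposition. We may assume $\E[\xi_t]=0$, since centering leaves $J(u)$ unchanged and does not increase $\|\xi_t\|$. The conditional mean of any source sample given $x^t$ lies in $\X_t$, so $\xi_t$ is orthogonal to the whole source.

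Let $x$ be the source vector, with nonsingular covariance $K$, and write $h_t=H_tx$ with row vectors $H_t$. Call the system with input $h$ the \emph{reference}. In the reference, the posterior of $x$ given $r^t$ has covariance and mean
\[
C_t=\Big(K^{-1}+\sum_{k\le t}H_k^\top H_k\Big)^{-1},\qquad \bar x^{(t)}=C_t\sum_{k\le t}H_k^\top r_k ,
\]
with $C_{-1}=K$. Below, $\E$ refers to the actual system $r=u+\zeta$, and $\bar x^{(t)}$ is evaluated on the actual observations. The quantities $A_t$, $\Pi_t$ and $\ip{e_t}{\cdot}$ refer to the reference.

\emph{Step 1: The nonlinear correction.} Let $M_t=\E[x|r^t]-\bar x^{(t)}$, with $M_{-1}=0$, and let $\mu_t$ be coordinate $t$ of $M_t$. The actual error of the linear estimate $\bar x^{(t)}_t$ is its reference error plus a linear combination of the $\xi_k$, and these two terms are orthogonal. Passing from $\bar x^{(t)}_t$ to the conditional mean lowers the error by $\E[\mu_t^2]$. Thus
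\begin{equation}\label{eq:step1}
J(u)\ge J(h)-\sum_t\E[\mu_t^2].
\end{equation}

\emph{Step 2: Martingale differences.} Put $\hat\xi_t=\E[\xi_t|r^{t-1}]$ and
\[
y_t=C_t^{-1}M_t=\E\Big[K^{-1}x-\sum_{k\le t}H_k^\top(\xi_k+\zeta_k)\,\Big|\,r^t\Big],\qquad
d_t=y_t-y_{t-1}+H_t^\top\hat\xi_t .
\]
The tower property gives $\E[d_t|r^{t-1}]=0$. For $j>t$, the variable $(K^{-1}x)_j$ is uncorrelated with $x^t$, hence independent of $(x^t,r^t)$. So the coordinates of $y_t$ and $d_t$ with index above $t$ vanish.

\emph{Step 3: An information budget.} The relative entropy of the actual law of $(x,r^t)$ from the reference law is $\frac12\sum_{k\le t}\E[\xi_k^2]$. Expand it by the chain rule in the order $r_0,\dots,r_t,x$. To each term apply
\[
2D\big(Q\,\|\,\mathcal N(\bar x,C)\big)\ge(\bar q-\bar x)^\top C^{-1}(\bar q-\bar x),
\]
where $\bar q$ is the mean of $Q$. This elementary case of the transportation inequality \cite{Talagrand} follows from the variational formula for relative entropy with linear test functions. We obtain
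\begin{equation}\label{eq:KL}
\sum_{k\le t}\frac{\E[(H_kC_{k-1}y_{k-1}+\hat\xi_k)^2]}{1+A_k}+\E[y_t^\top C_ty_t]\le\sum_{k\le t}\E[\xi_k^2].
\end{equation}
Here $A_k=H_kC_{k-1}H_k^\top$ and $C_k=C_{k-1}-C_{k-1}H_k^\top H_kC_{k-1}/(1+A_k)$. Direct expansion then shows, for every vector $y$ and scalar $s$,
\[
(y-H_k^\top s)^\top C_k(y-H_k^\top s)+\frac{(H_kC_{k-1}y+s)^2}{1+A_k}=y^\top C_{k-1}y+s^2 .
\]
Use this with $y=y_{k-1}$ and $s=\hat\xi_k$. Since $y_k=(y_{k-1}-H_k^\top\hat\xi_k)+d_k$ and $d_k$ is a martingale difference, the left side of \eqref{eq:KL} telescopes to $\sum_{k\le t}\E[d_k^\top C_kd_k+\hat\xi_k^2]$. This holds for every $t$, so summation by parts gives
\begin{equation}\label{eq:budget}
\sum_kV_k\,\E[d_k^\top C_kd_k+\hat\xi_k^2]\le\sum_kV_k\,\E[\xi_k^2].
\end{equation}

\emph{Step 4: Bounding the correction.} Write $\hat\xi_j=\sum_{k<j}z_{kj}$, where $z_{kj}=\E[\xi_j|r^k]-\E[\xi_j|r^{k-1}]$. Then $\E[\hat\xi_j^2]=\sum_{k<j}\E[z_{kj}^2]$. For a fixed vector $d$, the reference satisfies
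\[
(C_td)_t=\ip{e_t}{d^\top x},\qquad d^\top C_kd=\|(I-\Pi_k)d^\top x\|^2 .
\]
It also satisfies $\ip{e_t}{\zeta_j}=-(C_tH_j^\top)_t$ for $j\le t$, and $\ip{e_t}{\zeta_j}=0$ for $j>t$. From $y_t=\sum_{k\le t}(d_k-H_k^\top\hat\xi_k)$ we get
\[
\mu_t=(C_ty_t)_t=\sum_{k\le t}\Big\langle e_t,\;d_k^\top x+\sum_{j>k}z_{kj}\zeta_j\Big\rangle ,
\]
where $d_k$ and $z_{kj}$ are held fixed inside the reference inner product. The $k$th term is a deterministic linear function of $(d_k,(z_{kj})_{j>k})$. It is therefore a martingale difference at step $k$, and the terms are orthogonal. By Step~2, \eqref{eq:joint} applies to each realization of these coefficients. Hence
\[
\sum_t\E[\mu_t^2]\le(1+3\epsilon)\sum_k\E\Big[V_kd_k^\top C_kd_k+\sum_{j>k}V_jz_{kj}^2\Big]
=(1+3\epsilon)\sum_kV_k\,\E[d_k^\top C_kd_k+\hat\xi_k^2].
\]
Combining this with \eqref{eq:budget} and \eqref{eq:step1} proves the proposition. \qed

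\section{Proof of Proposition~\ref{prop:power}}\label{app:power}

Let $e_k^\circ$ and $\Pi_k^\circ$ belong to the input obtained from $h$ by setting $h_t=0$. Sending $f\in\X_t$ at stage $t$ lowers the error of that input by
\[
F_t(f)=\sum_{k\ge t}\frac{\ip{e^\circ_k}{f}^2}{1+\|(I-\Pi^\circ_k)f\|^2}.
\]
Let $\Phi_t$ be the maximum of $F_t$ over $\{f\in\X_t:[f,f]_t\le\Gamma\}$.

Put $D=\|e_t^\circ\|^2=\ip{e_t^\circ}{x_t}$. Nothing is sent at stage $t$, so $D\ge1-\beta^2$. By \eqref{eq:filter}, also $D\ge1-\epsilon_0\beta^2/(1-\beta^2)\ge1-\epsilon/4$. Using \eqref{eq:twosided} and $D^2\ge2D-1$, we find
\[
\sum_{k\ge t}\ip{e_k^\circ}{x_t}^2\ge V_t(D^2-\epsilon D)\ge V_t(1-3\epsilon/2).
\]
The term $k=t$ alone is $D^2\ge(1-\beta^2)^2\ge V_t(1-\beta^2)^3$. The choice $f=\sqrt\Gamma x_t$ therefore shows that
\begin{equation}\label{eq:Phi}
\Phi_t\ge\epsilon_0\rho V_t\qquad\text{and}\qquad\Phi_t\ge\epsilon_0(1-\beta^2)^2 .
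\end{equation}

Let $N=[h_t,h_t]_t$, and suppose $N>0$. Compare $F_t(h_t)$ with $F_t(\sqrt{\Gamma/N}\,h_t)$ term by term. With $s=\|(I-\Pi_k^\circ)h_t\|^2\le N$, the first term is the second multiplied by $(N+\Gamma s)/(\Gamma(1+s))$. This factor is nondecreasing in $s$. Hence
\[
F_t(h_t)\le\frac{N(1+\Gamma)}{\Gamma(1+N)}\,\Phi_t ,
\]
which also holds for $N=0$. Replacing $h_t$ by a maximizer of $F_t$ thus gains at least
\[
\Phi_t\,\frac{\Gamma-N}{\Gamma(1+N)}\ge\frac{\rho V_t(\Gamma-N)}{(1+\Gamma)^2},
\]
as claimed. \qed

\section{Proof of Theorem~\ref{thm:necessary}}\label{app:necessary}

\emph{Step 1: Stationarity.} By Appendix~\ref{app:power}, a best linear input has $[h_t,h_t]_t=\Gamma$ and $F_t(h_t)=\Phi_t>0$. For $k\ge t$, let $L_k=\ip{e_k}{h_t}=-\ip{e_k}{\zeta_t}$. This is the coefficient of $r_t$ in $\Pi_kx_k$. Put $\Lambda=\sum_{k\ge t}L_k^2$. Then $\Lambda>0$, since otherwise $r_t$ could be deleted at no cost. The derivative of $J$ with respect to $h_t$ in a direction $f\in\X_t$ is $-2\sum_{k\ge t}L_k\ip{e_k}f$. The Lagrange condition, with its multiplier determined by $f=h_t$, is
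\begin{equation}\label{eq:FOC}
\sum_{k\ge t}L_k\ip{e_k}f=\frac\Lambda\Gamma[h_t,f]_t .
\end{equation}
It extends to all square-integrable functions $f$ of $x^t$, because both sides depend only on the projection of $f$ onto $\X_t$.

\emph{Step 2: A rare pulse and its cost.} Take $f\in\X_t$ with $\|(I-\Pi_t)f\|<1$. After changing the sign of $f$ if necessary, $g=f+h_t$ is nonzero. For large $T$, define
\[
\mathcal E=\{g\ge T\|g\|^2\},\qquad \xi=T\mathbf 1_{\mathcal E},\qquad
\eta=\frac{2[h_t,\xi]_t}\Gamma+\frac{\|\xi\|^2}S,\qquad\delta=\sqrt{1+\eta}-1 .
\]
The event $\mathcal E$ has probability $\pi_T=\exp(-T^2\|g\|^2/2+o(T^2))$, so $\eta,\delta\to0$. Replace $h_t$ by $(h_t+\xi)/\sqrt{1+\eta}$. This is feasible, because $[h_t+\xi,h_t+\xi]_t\le\Gamma(1+\eta)$.

After rescaling, the decoder sees $r_t+\xi+\delta\zeta_t$ in place of $r_t$. If it keeps its old linear estimators, its errors for $k\ge t$ are $e_k'=e_k-L_k(\xi+\delta\zeta_t)$. By \eqref{eq:FOC},
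\begin{equation}\label{eq:cost}
\sum_{k\ge t}\big(\|e_k'\|^2-\|e_k\|^2\big)
=-2\sum_{k\ge t}L_k\ip{e_k}\xi+\Lambda(\|\xi\|^2+\eta)=\Lambda\Big(1+\frac1S\Big)T^2\pi_T .
\end{equation}

\emph{Step 3: Detecting the pulse.} Put $\varphi=f+r_t=g+\zeta_t$ and $\psi=\Pi_t\varphi$. Then
\[
\|\psi\|^2=\|g\|^2+1-\|(I-\Pi_t)f\|^2>\|g\|^2 .
\]
A linear function $Z$ of the source and the observations becomes $Z'=Z+\ip Z{\zeta_t}(\xi+\delta\zeta_t)$ in the modified system. Given $\mathcal E$, the overshoot $g-T\|g\|^2$ has bounded second moment, and the Gaussian variables orthogonal to $g$ keep their law. Therefore
\begin{equation}\label{eq:shift}
\E\big[(Z'-T\ip Z\varphi)^2\,\big|\,\mathcal E\big]=O(1).
\end{equation}
Choose $\vartheta$ with $\|g\|\|\psi\|<\vartheta<\|\psi\|^2$, and let $\mathcal R=\{\psi'\ge T\vartheta\}$. The decoder knows at stage $t$ whether $\mathcal R$ has occurred. Since $\ip\psi\varphi=\|\psi\|^2$, \eqref{eq:shift} gives $\Pr(\mathcal R|\mathcal E)\to1$. Outside $\mathcal E$, $\psi'$ agrees with a centered Gaussian whose variance tends to $\|\psi\|^2$. Thus, for some $c_0>0$ and all large $T$,
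\[
\Pr(\mathcal R\setminus\mathcal E)\le\exp\Big(-\frac{T^2\vartheta^2}{2\|\psi\|^2}+o(T^2)\Big)\le\pi_T^{1+c_0}.
\]
Outside $\mathcal E$, each $e_k'$ also agrees with a Gaussian of bounded variance. H\"older's inequality gives $\E[|e_k'|\mathbf 1_{\mathcal R\setminus\mathcal E}]=o(\pi_T)$. For $k\ge t$ we have $\ip{e_k}\varphi=\ip{e_k}f$, so these estimates and \eqref{eq:shift} yield
\[
\Pr(\mathcal R)=\pi_T(1+o(1)),\qquad \E[e_k'\mathbf 1_{\mathcal R}]=T\pi_T\big(\ip{e_k}f+o(1)\big).
\]
Adding $T\ip{e_k}f\mathbf 1_{\mathcal R}$ to the estimate at stage $k$ therefore lowers its error by $T^2\pi_T(\ip{e_k}f^2+o(1))$. By hypothesis, the total saving cannot exceed \eqref{eq:cost}. Letting $T\to\infty$ and rescaling $f$, we obtain
\[
\sum_{k\ge t}\ip{e_k}f^2\le\Lambda\Big(1+\frac1S\Big)\|(I-\Pi_t)f\|^2\qquad(f\in\X_t).
\]
With \eqref{eq:FOC} and the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eq:star}
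[h_t,f]_t^2\le\Gamma^2\Big(1+\frac1S\Big)\|(I-\Pi_t)f\|^2\qquad(f\in\X_t).
\end{equation}

\emph{Step 4: Two choices of $f$.} For $f=h_t$ we have $\|(I-\Pi_t)f\|^2=A_t/(1+A_t)$, so \eqref{eq:star} gives $A_t\ge S$.

Next let $\bar h=\kappa h_t-(\kappa-1)a_tx_t$, so that $[h_t,\cdot]_t=\ip{\bar h}\cdot$. Take
\[
f=\bar h+\sum_{j\le t}\ip{\bar h}{h_j}h_j,\qquad W=\ip{\bar h}f=\|\bar h\|^2+\sum_{j\le t}\ip{\bar h}{h_j}^2 .
\]
Subtracting $\sum_{j\le t}\ip{\bar h}{h_j}r_j$ from $f$ shows that $\|(I-\Pi_t)f\|^2\le W$. So \eqref{eq:star} gives $W\le\Gamma^2+\kappa\Gamma$. Since $\ip{\bar h}{h_t}=\Gamma$ and $\|\bar h\|^2=\kappa\Gamma-(\kappa-1)a_t^2$, this is the second inequality in \eqref{eq:necessary}. \qed

\section{Proof of Theorem~\ref{thm:nonlinear}}\label{app:nonlinear}

Let $h$ be a best linear input.

(i) Suppose $J^*=\Jl$, so that \eqref{eq:necessary} holds at $t=n$. Let $L=\ip{e_n}{h_n}$ and $L'=\ip{e_n}{h_{n-1}}$ be the coefficients of $r_n$ and $r_{n-1}$ in $\Pi_nx_n$. From $A_n\ge S$ we get
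\[
L^2=\frac{\chi_n^2}{1+A_n}\le\frac{\epsilon_0}{1+S},\qquad \|\Pi_{n-1}h_n\|^2\le\Gamma-S=G .
\]
By \eqref{eq:FOC}, $L'=L[h_n,h_{n-1}]_n/\Gamma$. The second inequality in \eqref{eq:necessary} and $a_n^2\le\Gamma$ then give
\[
(1+\Gamma)L'^2\le(1+\Gamma)\frac{L^2G}{S\Gamma}\le\frac G{S(1+S)} .
\]
Take the inner product of $\Pi_nx_n=\beta\Pi_{n-1}x_{n-1}+L(r_n-\Pi_{n-1}h_n)$ with $\zeta_{n-1}$. This yields
\[
\beta\chi_{n-1}=\sqrt{1+A_{n-1}}\,L'+L\ip{h_n}{\nu_{n-1}},
\]
and hence
\[
\beta^2\chi_{n-1}^2\le\frac{2G}{S(1+S)}+\frac{2G}{1+S}=\frac{2G}S .
\]
Deleting $r_{n-1}$ raises the error at stage $n-1$ by $\chi_{n-1}^2$. It raises the error at stage $n$ by at most $L'^2\|r_{n-1}\|^2\le(1+\Gamma)L'^2$, because the decoder can drop that term from its estimate. The total increase is $F_{n-1}(h_{n-1})=\Phi_{n-1}$. By \eqref{eq:Phi},
\[
\epsilon_0(1-\beta^2)^2\le\Phi_{n-1}\le\frac{3G}{\beta^2S},
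\]
which contradicts the hypothesis.

(ii) Fix any stage $t$ and use the notation of Appendix~\ref{app:power}. By \eqref{eq:Phi} and \eqref{eq:twosided},
\[
V_t\Gamma(1-5\epsilon/2)\le\epsilon_0\rho V_t\le F_t(h_t)\le V_t\big(\ip{e_t^\circ}{h_t}^2+2\epsilon\Gamma\big).
\]
By \eqref{eq:innov} and \eqref{eq:filter}, $|a_t-\ip{e_t^\circ}{h_t}|\le\epsilon\sqrt\Gamma/2$. It follows that
\[
a_t^2\ge\Gamma(1-6\epsilon),\qquad \kappa\|h_t-a_tx_t\|^2=\Gamma-a_t^2\le6\epsilon\Gamma .
\]
For $j<t$ we have $\ip{x_t}{h_j}=\beta^{t-j}a_j$. Therefore
\[
\big|[h_t,h_j]_t-\beta^{t-j}a_ta_j\big|=\kappa\,|\ip{h_t-a_tx_t}{h_j}|\le\Gamma\sqrt{6\epsilon\kappa}.
\]
Now let $G=\lambda S^2$ and $S\to0$, so that $\epsilon\to0$ and $\kappa\to1$. Uniformly in $n$, $h$ and $t\ge\ell$,
\[
\sum_{j<t}[h_t,h_j]_t^2\ge\Gamma^2\Big(\sum_{i=1}^\ell\beta^{2i}-o(1)\Big),\qquad\text{whereas}\qquad\frac GSa_t^2\le\lambda\Gamma^2 .
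\]
So \eqref{eq:necessary} fails at every $t\ge\ell$ once $S$ is small, and Theorem~\ref{thm:necessary} gives the claim. \qed

\end{document}
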